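# Smoothed linear convergence of projection methods for cooperative inverse quasi-variational inequalities with applications to traffic and network equilibrium control problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the projection dynamical system and the projection algorithm for inverse quasi-variational inequalities with state-dependent box constraints and Lipschitz, cooperative (gross substitutes) data. We assume neither monotonicity nor a small Lipschitz constant of the constraints. Instead, all bounds are shifted by one scalar. Fix a starting point, and consider the shifts whose trajectories stay in a given box with side lengths adding up to $D$. For almost every such shift, the dynamical system converges exponentially to a stable solution. For a suitable projection parameter, and outside a set of shifts of measure $\beta$, it reaches a prescribed accuracy in time $O(D/\beta)$ times a logarithm. The factor $D/\beta$ is optimal. A special case is a quantitative counterpart of Hirsch's generic convergence theorem for all Lipschitz cooperative vector fields. The projection algorithm obeys the same bound when its stepsize is at most a multiple of $\beta$. This restriction is necessary in general, but not for gradient mappings with separable bounds. The results apply to spatial markets with tax-dependent quotas and to cordon pricing with one destination.

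**KEYWORDS** Inverse quasi-variational inequality; projection algorithm; linear convergence; cooperative system; smoothed analysis; network equilibrium control

**MATHEMATICS SUBJECT CLASSIFICATIONS** 47J20; 49J40; 34C12; 90C33

## 1. Introduction

Let $\mathbb R^n$ carry its standard inner product and the componentwise order, and put $\mathbf 1=(1,\dots,1)$. A variational inequality asks for a state in a convex set at which a given operator points into that set [1]. In an inverse variational inequality the unknown is a control $x$, such as a vector of tolls or taxes, and the constraint acts on the observed response $f(x)$ [2,3]. If the constraint set $\Phi(x)$ also depends on the control, one obtains the inverse quasi-variational inequality problem (IQVIP) [4]: find $x^*$ such that

$$f(x^*)\in\Phi(x^*),\qquad \langle x^*,y-f(x^*)\rangle\ge0\quad\forall\,y\in\Phi(x^*).\tag{1}$$

Dey and Reich [5] proposed, up to a change of time, the dynamical system

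$$\dot x=P_{\Phi(x)}(f(x)-\lambda x)-f(x),\tag{2}$$

where $P$ is the metric projection and $\lambda>0$. Its discretization is the projection algorithm

$$x^{k+1}=x^k+\alpha\big[P_{\Phi(x^k)}(f(x^k)-\lambda x^k)-f(x^k)\big].\tag{3}$$

They proved linear convergence of (3) for moving sets. Trinh and Vuong [6] extended this to mappings $\Phi$ whose projections are $\kappa$-Lipschitz in $x$, and an inertial version appears in [7]. These results need $f$ to be strongly monotone, and the conditions of [6] force $\kappa$ to be smaller than the modulus of strong monotonicity. For monotone $f$ and a fixed set, a sublinear rate is obtained in [8] by regularization.

The market model of [2,6] lies outside this linear convergence theory. Taxing every producer and subsidizing every consumer by the same amount changes no shipment, so its response is never strongly monotone. With ad valorem tariffs it need not even be monotone. Nevertheless, the experiments in [6] show linear convergence. This raises the following question.

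*Can one guarantee an explicit linear rate for (2) and (3), from an arbitrary starting point, without monotonicity and without restricting $\kappa$?*

Our first aim is to answer it for box constraints and cooperative data, in the sense of smoothed analysis [9]. We replace $\Phi(x)$ by $\Phi(x)+c\mathbf 1$ for a single number $c$. Let $f$ be $L$-Lipschitz, and consider the shifts $c$ whose trajectories remain in a box with side lengths adding up to $D$. Given $\beta>0$, $0<\varepsilon\le D$ and $\lambda\ge\max\{L+\kappa,\beta/D\}$, we show that, outside a set of shifts of measure $\beta$, the trajectory of (2) stays within $\varepsilon$ of a solution after time

$$O\Big(\frac D\beta\log\frac{2\lambda D^2}{\beta\varepsilon}\Big).\tag{4}$$

The implied constant is absolute. The same bound holds for (3), with time $k\alpha$, if $\alpha$ is at most a small constant times $\beta/(\lambda^2D)$. We also prove a sharp integral inequality for the asymptotic rates, and remove the dependence of $\alpha$ on $\beta$ in two cases.

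For $\Phi\equiv\{0\}$, our class contains every Lipschitz cooperative differential equation. Such equations can carry arbitrarily complicated dynamics, by a construction of Smale [10]. Hirsch [11] proved that, if the field is $C^1$ and irreducible, almost every bounded trajectory approaches the set of equilibria; see [12,13] for later developments. Together with Sard's theorem, this gives exponential convergence in that setting for generic vector shifts and generic starting points. It gives no bound on the rate or on the length of the transient. To our knowledge, (4) is the first general bound of this kind, and it needs neither differentiability nor irreducibility. Smoothed bounds for first-order methods in zero-sum games and in optimization are given in [14,15].

The proof compares a time translate of the trajectory with the trajectories of nearby shifts. It is related to the squeezing arguments for travelling fronts [16,17], although here no limiting object is known in advance. The use of monotone dependence on a parameter is in the spirit of Struwe [18].

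Our second aim is to verify the hypotheses in applications. They hold for the market model of [6], also with tariffs, provided supply and demand prices are strongly monotone and each quota is a Lipschitz function of its own tax. They also hold for tolls on the approaches to a single destination, under the corresponding conditions.

Section 2 collects the order properties that we need. Section 3 contains the convergence theorems and two examples showing their sharpness. The applications are treated in Section 4.

## 2. Preliminaries

We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the other usual norms, and $|E|$ for Lebesgue measure. We put $[a,b]=\{x:a\le x\le b\}$. A mapping $F:\mathbb R^n\to\mathbb R^n$ is called

- *$L$-Lipschitz* if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$;
- *nondecreasing* if $x\le y$ implies $F(x)\le F(y)$;
- *cooperative* if $x\le y$ and $x_i=y_i$ imply $F_i(x)\le F_i(y)$.

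Cooperativity does not restrict the dependence of $F_i$ on $x_i$. In particular, every separable mapping is cooperative. Our standing assumptions are the following.

**(A1)** The mapping $f$ is $L$-Lipschitz, and $\Phi(x)=[g(x),h(x)]$, where $g\le h$ are $\kappa$-Lipschitz.

**(A2)** The mappings $-f$, $g$ and $h$ are cooperative.

Fix $\lambda>0$ and put $\Lambda=L+\kappa+\lambda$. For $c\in\mathbb R$, let IQVIP$_c$ be problem (1) with $\Phi(x)+c\mathbf 1$ in place of $\Phi(x)$. Its solutions are the zeros of

$$\begin{aligned}R_c(x)&=P_{\Phi(x)+c\mathbf 1}(f(x)-\lambda x)-f(x)\\&=\operatorname{mid}\{g(x)-f(x)+c\mathbf 1,\,-\lambda x,\,h(x)-f(x)+c\mathbf 1\},\end{aligned}\tag{5}$$

where mid is the componentwise median.

**Lemma 2.1:** *The following statements hold.*

(a) $\|R_c(x)-R_{c'}(x')\|\le\Lambda\|x-x'\|+|c-c'|$.

(b) *If $0<\alpha\le1/\Lambda$, then $x+\alpha R_c(x)$ is nondecreasing in $x$ and in $c$.*

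(c) *For $r\ge0$,*
$$R_{c+\Lambda r}(x-r\mathbf 1)\ge R_c(x)+\lambda r\mathbf 1,\qquad R_{c-\Lambda r}(x+r\mathbf 1)\le R_c(x)-\lambda r\mathbf 1.$$

**Proof:** The median is nondecreasing in its arguments and commutes with adding a common vector. It therefore suffices to check the statements for each argument $F$ in (5). Parts (a) and (c) follow from (A1). For (b), let $x\le y$, and let $z$ be $y$ with its $i$th entry replaced by $x_i$. Then $F_i(x)\le F_i(z)\le F_i(y)+\Lambda(y_i-x_i)$. ■

We treat (2) and (3) together. Let $0\le\alpha\le1/\Lambda$. If $\alpha=0$, the time set is $\mathbb T=[0,\infty)$ and a dot denotes the derivative. If $\alpha>0$, then $\mathbb T=\{0,\alpha,2\alpha,\dots\}$ and $\dot x(t)$ means $(x(t+\alpha)-x(t))/\alpha$. All times below belong to $\mathbb T$. The next lemma is the classical comparison principle (see [12]).

**Lemma 2.2:** *If $\dot z\le R_c(z)$ and $\dot w\ge R_c(w)$ on $[0,T)$, and $z(0)\le w(0)$, then $z\le w$ on $[0,T]$.*

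**Proof:** For $\alpha>0$, use Lemma 2.1(b) and induction. For $\alpha=0$, put $e(t)=\|(z(t)-w(t))_+\|$. The mapping $x\mapsto\Lambda x+R_c(x)$ is nondecreasing and $2\Lambda$-Lipschitz, so $\dot z-\dot w+\Lambda(z-w)\le2\Lambda e\mathbf 1$. Hence $e(t)\le2\Lambda\int_0^te(s)\,ds$, and $e=0$ by Gronwall's inequality. ■

**Remark 2.1:** Suppose that $\underline x\le0\le\overline x$ and

$$f(\overline x)\ge g(\overline x)+\sigma\mathbf 1,\qquad f(\underline x)\le h(\underline x)-\sigma\mathbf 1.\tag{6}$$

Then (5) gives $R_c(\overline x)\le0\le R_c(\underline x)$ for $|c|\le\sigma$. By Lemma 2.2, trajectories of $\dot x=R_c(x)$ that start in $[\underline x,\overline x]$ remain there.

Let $Q$ be a compact box whose side lengths add up to $D>0$, and let $a:\mathbb R\to Q$ be nondecreasing. We call $c$ *$K$-regular for $a$* if

$$\|a(c+s)-a(c-s)\|_1\le2Ks\quad\forall\,s>0.$$

We recall the Hardy–Littlewood maximal inequality in the form that we need.

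**Lemma 2.3:** *The points that are not $K$-regular for $a$ form an open set of measure at most $2D/K$.*

**Proof:** Openness follows from the monotonicity of $a$. Any compact subset is covered by finitely many open intervals, over each of which $\sum_ia_i$ increases by more than $K$ times the length. A minimal subcover splits into two families of disjoint intervals. Each family has total length at most $D/K$. ■

## 3. Linear convergence analysis

Fix a starting point $x^0\in Q$, and let $x(t;c)$ solve

$$\dot x=R_c(x),\qquad x(0)=x^0.\tag{7}$$

For $\alpha=0$ this is system (2) for IQVIP$_c$. For $\alpha>0$, the points $x^k=x(k\alpha;c)$ are the iterates of (3). Define

$$C_Q=\{c:x(t;c)\in Q\ \ \forall\,t\},\qquad a_t(c)=P_Q(x(t;c)),\qquad a_\infty(c)=\liminf_{t\to\infty}a_t(c),$$

where the lower limit is componentwise. By Lemma 2.2, $x(t;c)$ is nondecreasing in $c$. Hence $a_t$ and $a_\infty$ are nondecreasing mappings of $\mathbb R$ into $Q$.

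For a fixed $c\in C_Q$, we abbreviate $x(t)=x(t;c)$ and $v(t)=\|R_c(x(t))\|$. For $r\ge0$ we put

$$y_{\pm r}(t)=x(t;c\pm\Lambda r)\pm r\mathbf 1,\qquad I_r(t)=[y_{-r}(t),y_r(t)].$$

The box $I_r(t)$ contains $x(t)$. We will show that, for small $r$, it eventually contains later points of the trajectory as well.

**Lemma 3.1:** *Let $c\in C_Q$ and $r\ge0$.*

(a) *If $x(s)\in I_r(t)$, then $x(s+u)\in I_r(t+u)$ for all $u$. If also $u\le1/\Lambda$, then $I_r(t+u)$ contains every $z$ with $\|z-x(s+u)\|\le\lambda ru/2$.*

(b) $Q\cap I_r(t)\subset[a_t(c-\Lambda r)-r\mathbf 1,\ a_t(c+\Lambda r)+r\mathbf 1]$.

(c) *If $v(s)\le\lambda r$, then $x(t)\in[a_\infty(c-\Lambda r)-r\mathbf 1,\ a_\infty(c+\Lambda r)+r\mathbf 1]$ for all $t\ge s$.*

**Proof:** (a) Lemma 2.1(c) gives $\dot y_r\ge R_c(y_r)+\lambda r\mathbf 1$, so $x(s+u)\le y_r(t+u)$ by Lemma 2.2. Put $w(u)=y_r(t+u)-\frac12\lambda ru\mathbf 1$. For $u\le1/\Lambda$,

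$$\dot w(u)\ge R_c(y_r(t+u))+\tfrac12\lambda r\mathbf 1\ge R_c(w(u))+\tfrac12\lambda r(1-\Lambda u)\mathbf 1\ge R_c(w(u)).$$

Hence $x(s+u)\le w(u)$. The lower estimates are symmetric.

(b) Apply $P_Q$, which is nondecreasing and 1-Lipschitz, to the inequalities defining $I_r(t)$.

(c) By Lemma 2.1(c), $R_{c+\Lambda r}(x(s)-r\mathbf 1)\ge0$. Compare the constant function $x(s)-r\mathbf 1$ with $x(\cdot\,;c+\Lambda r)$ from time $s$ onwards. This gives $x(s)\le y_r(t')$ for all $t'\ge s$, and similarly $x(s)\ge y_{-r}(t')$. By (a), $x(t)\in I_r(t'+t-s)$. Now apply (b) and let $t'\to\infty$. ■

If $c$ is $K$-regular for $a_\infty$, part (c) with $r=v(s)/\lambda$ yields, for all $t,t'\ge s$,

$$\|x(t)-x(t')\|\le\frac{2(1+\Lambda K)}\lambda v(s),\qquad\|x(t)-x(t')\|_1\le\frac{2(n+\Lambda K)}\lambda v(s).\tag{8}$$

Our main result is the following.

**Theorem 3.1:** *Assume (A1) and (A2). Let $\beta>0$ and $0<\varepsilon\le D$, and suppose that*

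$$0\le\alpha\le\frac{\lambda}{650B\Lambda^2},\qquad\text{where }B=1+\frac{8\Lambda D}\beta.\tag{9}$$

*Then there is a set $E$ with $|E|\le\beta$, which may depend on $x^0$ and on the parameters, including $\varepsilon$, with the following property. For every $c\in C_Q\setminus E$, the trajectory (7) converges to a solution $x^*(c)$ of IQVIP$_c$, and*

$$\|x(t;c)-x^*(c)\|\le\varepsilon\qquad\text{for all }t\ge\frac{81B}\lambda\Big\lceil\log_2\frac{48B^2\Lambda D}{\lambda\varepsilon}\Big\rceil.\tag{10}$$

**Proof:** Put $K=8D/\beta$, so that $B=1+\Lambda K$, and let $N=\lceil160B\Lambda/\lambda\rceil\le161B\Lambda/\lambda$. By (9), $\alpha\le1/(4N\Lambda)$. We can therefore choose $\eta\in\mathbb T$ such that $H=N\eta$ satisfies

$$\frac1{8\Lambda}\le H\le\frac1{4\Lambda}.$$

Fix $c\in C_Q$. Call an integer $j\ge0$ *regular* if $c$ is $K$-regular for $a_{jH}$. Consider the property

$$x(jH+H)\in I_r(jH).\tag{11}$$

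It holds for $j=0$ and $r=D$. By Lemma 3.1(a), once it holds for some $j$, it holds with the same $r$ for all larger $j$.

*Step 1: at a regular index, (11) bounds the speed.* Gronwall's inequality, in its continuous or discrete form, gives

$$\|R_c(x(t+u))-R_c(x(t))\|\le(e^{\Lambda u}-1)v(t).$$

It follows that $\|x(t+H)-x(t)\|\ge0.7Hv(t)$, and that $v(t+u)\le e^{1/2}v(t)$ for $u\le2H$.

Suppose that $j$ is regular and (11) holds. Both $x(jH)$ and $x(jH+H)$ lie in $Q\cap I_r(jH)$, so their distance is at most $2Br$ by Lemma 3.1(b). Therefore

$$v(jH)\le\frac{3Br}H,\qquad v(t)\le\frac{5Br}H\quad\text{for }jH\le t\le(j+2)H.\tag{12}$$

*Step 2: $N$ regular indices halve $r$.* Suppose that (11) holds for all $j\ge j_0$. Let $k_j$ be the number of regular indices in $[j_0,j)$, truncated at $N$. We claim that

$$x(jH+k_j\eta)\in I_{r/2}(jH)\qquad\forall\,j\ge j_0.\tag{13}$$

This is clear for $j=j_0$. Assume it for $j$. If $k_{j+1}=k_j$, the claim for $j+1$ follows from Lemma 3.1(a).

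Otherwise $j$ is regular and $k_j<N$. Put $s=(j+1)H+k_j\eta$. By Lemma 3.1(a), the box $I_{r/2}((j+1)H)$ contains every point within $\lambda rH/4$ of $x(s)$. Since $s+\eta\le(j+2)H$, (12) gives

$$\|x(s+\eta)-x(s)\|\le\frac{5Br}N\le\frac{\lambda r}{32\Lambda}\le\frac{\lambda rH}4.$$

Thus $x(s+\eta)\in I_{r/2}((j+1)H)$, which proves (13). When $k_j=N$, (13) is (11) with $r/2$ in place of $r$.

We apply this $m$ times, starting from $r=D$, and then use (12). If $j$ is the $(mN+1)$th regular index, we obtain

$$v(jH)\le24B\Lambda D\,2^{-m}.\tag{14}$$

*Step 3: most shifts have many regular indices.* Let $m\ge1$ be the rounded logarithm in (10). We exclude three sets of shifts.

- Those for which at least $mN$ of the first $2mN$ indices are not regular. By Lemma 2.3 and Markov's inequality, they have measure at most $4D/K$.
- Those with only finitely many regular indices. By Lemma 2.3 and Fatou's lemma, they have measure at most $2D/K$.
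- Those that are not $K$-regular for $a_\infty$. They have measure at most $2D/K$.

The union $E$ has measure at most $8D/K=\beta$.

Let $c\in C_Q\setminus E$. Since there are infinitely many regular indices, (14) gives $\inf_tv(t)=0$. By (8), $x(t)$ converges, and its limit $x^*$ is a zero of $R_c$ by continuity. For the chosen $m$, (14) holds at some $j<2mN$, and $2mNH\le81mB/\lambda$. Using (8) with $s=jH$, we conclude that for $t\ge81mB/\lambda$,

$$\|x(t)-x^*\|\le\frac{48B^2\Lambda D}\lambda2^{-m}\le\varepsilon.\qquad■$$

If $\lambda\ge\max\{L+\kappa,\beta/D\}$, then $\Lambda\le2\lambda$ and $B\le17\lambda D/\beta$, so (10) gives (4).

We next bound the asymptotic rate. Let $A$ be the Borel set of those $c\in C_Q$ for which $x(t;c)$ converges, and denote the limit by $x^*(c)$.

**Theorem 3.2:** *Assume (A1) and (A2), and let $0\le\alpha\le1/\Lambda$. There is a measurable function $\tau\ge1/\lambda$ satisfying*

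$$\int_{\mathbb R}\Big(\tau(c)-\frac1\lambda\Big)dc\le\frac\Lambda\lambda D\tag{15}$$

*such that, for almost every $c\in A$, the point $x^*(c)$ is a locally exponentially stable solution of IQVIP$_c$ and*

$$\|x(t;c)-x^*(c)\|=O(e^{-\gamma t})\qquad\text{for every }0<\gamma<1/\tau(c).$$

*If $\alpha=0$, then almost every $c\in C_Q$ belongs to $A$.*

**Proof:** The last assertion follows from Theorem 3.1, since $\beta$ is arbitrary when $\alpha=0$.

The nondecreasing mapping $a_\infty$ is differentiable almost everywhere, and $\int\|a_\infty'\|_1\,dc\le D$. Hence $\tau=(1+\Lambda\|a_\infty'\|)/\lambda$ satisfies (15).

Let $c\in A$ be a density point of $A$ at which $p=a_\infty'(c)\ge0$ exists, and write $x^*=x^*(c)$. For $c'\in A$ we have $a_\infty(c')=x^*(c')$, so $R_{c'}(a_\infty(c'))=0$. As $s\to0$, we can choose $c'=c+s+o(s)$ in $A$. Lemma 2.1(a) then gives $R_{c+s}(x^*+sp)=o(s)$.

Put $q=\mathbf 1+\Lambda p$ and take $s=\pm\Lambda r$ with $r>0$. By Lemma 2.1(c),

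$$R_c(x^*+rq)\le-\lambda r\mathbf 1+o(r),\qquad R_c(x^*-rq)\ge\lambda r\mathbf 1+o(r).$$

Let $0<\gamma<\lambda/\|q\|=1/\tau(c)$. There is $r_0>0$ such that, for $0<r\le r_0$,

$$R_c(x^*+rq)\le-\gamma rq,\qquad R_c(x^*-rq)\ge\gamma rq.$$

By Lemma 2.2, every trajectory starting in $[x^*-r_0q,x^*+r_0q]$ remains between $x^*-r_0e^{-\gamma t}q$ and $x^*+r_0e^{-\gamma t}q$. For $\alpha>0$ this uses $e^{-\gamma\alpha}-1\ge-\gamma\alpha$. Since $q\ge\mathbf 1$, the box is a neighbourhood of $x^*$, and $x(t;c)$ eventually enters it. ■

**Corollary 3.1:** *Let $F$ be cooperative and $L$-Lipschitz, and consider $\dot x=F(x)+c\mathbf 1$ in continuous time with a fixed initial point. For almost every $c$, the solution is either unbounded or converges exponentially to a locally exponentially stable equilibrium. For the shifts in $C_Q$, the function $\tau$ of Theorem 3.2 can be replaced by a nonnegative one with $\int\tau\,dc\le D$. Given $0<\varepsilon\le D$, the time bound (4) holds with $\lambda=\max\{L,\beta/D\}$ outside a set of measure at most $\beta$.*

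**Proof:** Take $f=-F$ and $g=h=0$. Then (7) does not depend on $\lambda$. Exhausting $\mathbb R^n$ by boxes gives the first assertion. Letting $\lambda\to\infty$ in the preceding proof gives the second with $\tau=\|a_\infty'\|$. The third is Theorem 3.1. ■

In two cases the stepsize can be independent of $\beta$, and one exceptional set serves for all accuracies. The first case refines the usual iteration to a least fixed point. The second combines (8) with the error bound method of Luo and Tseng [19].

**Theorem 3.3:** *Assume (A1) and (A2). Let $0<\alpha\le1/\Lambda$ and $\beta>0$, and put $G=2n+4\Lambda D/\beta$. There is a set $E$ with $|E|\le\beta$ such that the following hold for every $c\in C_Q\setminus E$.*

(a) *If $R_c(x^0)\ge0$, then $x^k$ converges to the least solution $x^*\ge x^0$ of IQVIP$_c$, and*
$$\|x^k-x^*\|_1\le D(1-\alpha\lambda/G)^k.$$

(b) *Suppose that $f=\nabla\phi$ and that $g_i,h_i$ depend only on $x_i$. Define*
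$$U(x)=\phi(x)-\sum_i\int_0^{x_i}(b_i(s)+c)\,ds,$$
*where $b_i=g_i$ on $(0,\infty)$ and $b_i=h_i$ on $(-\infty,0)$. Then $x^k$ converges to a solution $x^*$ of IQVIP$_c$, and*
$$\|x^k-x^*\|_2^2\le\frac{2G^2}{\alpha\lambda^2}\Big(1-\frac{\alpha\lambda^2}{4\Lambda G^2}\Big)^k\big(U(x^0)-U(x^*)\big).\tag{16}$$

*In particular, under the hypotheses of (b), almost every $c\in C_Q$ belongs to $A$.*

**Proof:** Let $E$ consist of the points that are not $(2D/\beta)$-regular for $a_\infty$, and let $c\in C_Q\setminus E$. If $R_c(x^k)\to0$, then (8) shows that $x^k$ converges to a solution $x^*$ and that

$$\|x^k-x^*\|_1\le\frac G\lambda\|R_c(x^k)\|\qquad\forall\,k.\tag{17}$$

(a) By Lemma 2.1(b), the sequence is nondecreasing and stays below every solution that lies above $x^0$. It is bounded, so it converges to the least such solution. Moreover,

$$\|x^k-x^*\|_1-\|x^{k+1}-x^*\|_1=\alpha\|R_c(x^k)\|_1\ge\frac{\alpha\lambda}G\|x^k-x^*\|_1.$$

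(b) Write $x=x^k$, $R=R_c(x)$ and $\hat x=x+R/\lambda$. Consider the convex functions

$$\Psi(z)=\max_{w\in\Phi(x)+c\mathbf 1}\langle-w,z\rangle,\qquad M(z)=\langle f(x),z-x\rangle+\Psi(z)-\Psi(x).$$

The function $\Psi$ is the integral term of $U$, with its sign, after $g_i,h_i$ are frozen at $x_i$. The Jacobian of $f$ is symmetric almost everywhere, so $f$ is also $L$-Lipschitz in the Euclidean norm. Consequently,

$$|U(z)-U(x)-M(z)|\le\tfrac\Lambda2\|z-x\|_2^2.\tag{18}$$

By the characterization of the projection, $w=f(x)+R$ attains the maximum defining $\Psi(\hat x)$. Thus $-R\in\partial M(\hat x)$. With $\Gamma=-M(\hat x)$, this means

$$M(z)\ge-\Gamma-\langle R,z-\hat x\rangle\qquad\forall\,z.\tag{19}$$

Taking $z=x$ gives $\|R\|_2^2\le\lambda\Gamma$. Since $x^{k+1}=(1-\alpha\lambda)x+\alpha\lambda\hat x$, convexity and (18) yield

$$U(x^{k+1})\le U(x)-\alpha\lambda\Gamma+\tfrac\Lambda2\alpha^2\|R\|_2^2\le U(x)-\tfrac{\alpha\lambda}2\Gamma.\tag{20}$$

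As $U$ is bounded on $Q$, we get $R_c(x^k)\to0$, so (17) holds. Now take $z=x^*$ in (18) and (19). Using (17) and $G\ge2$, we find

$$U(x)-U(x^*)\le\Big(1+G+\frac{\Lambda G^2}{2\lambda}\Big)\Gamma\le\frac{2\Lambda G^2}\lambda\Gamma.$$

Together with (20), this shows that $U(x^k)-U(x^*)$ contracts by the factor in (16). Finally, (17) and (20) give

$$\|x-x^*\|_2^2\le\frac{G^2\Gamma}\lambda\le\frac{2G^2}{\alpha\lambda^2}\big(U(x)-U(x^*)\big).\qquad■$$

**Remark 3.1:** Suppose that (6) holds, $Q=[\underline x,\overline x]$, and $c$ is uniform on $[-\sigma,\sigma]$. Take $\lambda=L+\kappa>0$ and $\beta=2\sigma\delta$, so that $B=1+8(L+\kappa)D/(\sigma\delta)$. With the largest stepsize allowed by (9), algorithm (3) reaches accuracy $\varepsilon$ in $O(B^2\log(2BD/\varepsilon))$ iterations with probability at least $1-\delta$. Starting from $\underline x$ with $\alpha=1/\Lambda$, it approximates the least solution in $Q$ in $O((n+B)\log(2D/\varepsilon))$ iterations with probability at least $1-\delta$.

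Exceptional shifts cannot be avoided, even in continuous time. The cooperative system $\dot x_i=x_{i+1}+c$, with indices modulo 4, has the periodic solution $(\cos t,-\sin t,-\cos t,\sin t)$ when $c=0$.

The next two examples show that the time bound and the stepsize restriction are sharp in their dependence on $\beta$. In both, $g=h=0$.

**Example 3.1:** Let $0<b\le1$ and $\mu=b/n$. Let $\psi$ be continuous with $\psi(0)=0$, slope $\mu$ on $[0,1]$ and slope 1 elsewhere. Take $f_i(x)=\psi(x_i)+(i-1)\mu$, $x^0=0$ and $\alpha=0$. For $c\in[0,b]$ the trajectory stays in $Q=[-b,1+b]^n$, so $D=n(1+2b)$.

If $(i-1)\mu<c<i\mu$, the error in coordinate $i$ is exactly $(c/\mu-i+1)e^{-\mu t}$. Thus any admissible $\tau$ is at least $n/b$ almost everywhere on $[0,b]$. The left side of (15) is at least $n-b/\lambda$, and the right side is $n(1+2b)(1+1/\lambda)$. Their ratio tends to 1 as $b\to0$ and $\lambda\to\infty$, so (15) is sharp in every dimension.

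On a set of shifts of measure $b/2$, accuracy $\varepsilon$ takes time at least $(n/b)\ln(1/(2\varepsilon))$. Taking $\beta=b/3$ shows that the factor $D/\beta$ in (4) is optimal up to a constant.

**Example 3.2:** Let $\lambda=1$ and $\alpha=1/m$, where $m\ge34$ is an integer. Let $z_k$, with $k$ taken modulo $m$, be consecutive vertices of a regular $m$-gon on the unit circle of the plane $\mathbf 1^\perp\subset\mathbb R^3$. Put $w_k=z_k+m(z_{k+1}-z_k)$ and

$$S_i(x)=\max_k\Big\{(w_k)_i-32\Big(\max_l(z_k-x)_l-\frac\alpha4\Big)_+\Big\}.$$

Then $S$ is nondecreasing and 32-Lipschitz. Hence $f(x)=x-S(x)$ satisfies (A1) and (A2) with $L=33$.

For $k\ne j$, write $d=\|z_k-z_j\|_2$. We have $d\ge4\alpha$, $\max_l(z_k-z_j)_l\ge d/\sqrt6$ and $\|w_k-w_j\|_2\le(1+2\pi)d\le8d$. At $x=z_j+s\mathbf 1$ with $|s|\le\alpha/4$, the positive part in the $k$th term is at least $d/\sqrt6-d/8\ge d/4$, while in the $j$th term it vanishes. Therefore $S(z_j+s\mathbf 1)=w_j$.

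Starting from $x^0=z_0$ with $|c|\le\alpha/4$, the iterates are

$$x^k=z_k+c\big(1-(1-\alpha)^k\big)\mathbf 1.$$

They remain in $[-2,2]^3$ and do not converge. Thus, with $L$, $\lambda$ and $D$ fixed, the exceptional set can have measure $\alpha/2$.

## 4. Applications

Both applications are instances of one network model. Consider a directed graph without loops and with a root node $0$. Each arc $a$ has a continuous nondecreasing cost $t_a:[0,\infty)\to\mathbb R$ and a factor $\rho_a>0$. The $n$ arcs incident with the root carry charges $\xi_a$, and their costs satisfy

$$t_a(y')-t_a(y)\ge\mu(y'-y)\qquad\text{for }y'\ge y\tag{21}$$

with some $\mu>0$. On all other arcs, $\xi_a=0$.

An *equilibrium* consists of flows $y_a\ge0$, with a prescribed net outflow at each non-root node, and node prices $\pi$ with $\pi_0=0$, such that for every arc $a=(i,j)$,

$$\pi_j\le\rho_a\big(\pi_i+t_a(y_a)+\xi_a\big),\qquad\text{with equality if }y_a>0.\tag{22}$$

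We suppose that an equilibrium exists for every $\xi$, and check this in each application. For a root arc $a$, put

$$(x_a,f_a)=\begin{cases}(\xi_a,-y_a)&\text{if }a\text{ leaves the root},\\(-\xi_a,y_a)&\text{if }a\text{ enters the root}.\end{cases}$$

As in [6], the authority wants each of these flows to lie between a lower and an upper bound. A positive charge is allowed only at the upper bound, and a negative one only at the lower bound. We assume that the two bounds are ordered, and are $\kappa$-Lipschitz functions of the charge on the same arc. In the variables $x$, this is problem (1) with separable $g,h$. The shift $c$ lowers the flow bounds on arcs leaving the root and raises them on arcs entering it.

The following lemma is a version of the classical substitution property of network flows [20,21].

**Lemma 4.1:** *The mapping $f$ is single-valued and $(n/\mu)$-Lipschitz, and $-f$ is cooperative. If all $\rho_a=1$, then $f$ is a $(2/\mu)$-Lipschitz gradient mapping and $f(x+r\mathbf 1)=f(x)$ for all $r$.*

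**Proof:** Take equilibria $(y,\pi)$ and $(y',\pi')$ for $x\le x'$, with responses $f$ and $f'$. Let $W=\{i:\pi_i'<\pi_i\}$, so that $0\notin W$.

An arc $a$ leaving $W$ has $\xi_a'\le\xi_a$. If $y_a'<y_a$, then (22) would put its head in $W$. Hence $y_a'\ge y_a$. An arc entering $W$ has $\xi_a'\ge\xi_a$, and $y_a'>y_a$ would put its head outside $W$. Hence $y_a'\le y_a$. The net outflow of $W$ is fixed, so all flows across its boundary are unchanged.

Now let $a$ be a root arc with $f_a'>f_a$. Its other endpoint $i$ is then outside $W$, so $\pi_i'\ge\pi_i$. Condition (22) holds with equality at the larger of the two flows. Subtracting the two conditions and using (21) gives $\mu(f_a'-f_a)\le x_a'-x_a$. This inequality is trivial if $f_a'\le f_a$. Therefore

$$x\le x'\quad\Longrightarrow\quad x-\mu f\le x'-\mu f'.\tag{23}$$

This proves single-valuedness and cooperativity. By flow conservation, $\sum_af_a$ is constant. Hence, by (23), raising one coordinate of $x$ by $r$ changes every component of $f$ by at most $r/\mu$. This gives the constant $n/\mu$.

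Let all $\rho_a=1$. Adding $r$ to all non-root prices shows that $f(x+r\mathbf 1)=f(x)$. Then (23) implies that $x-\mu f(x)$ is 1-Lipschitz, so $f$ is $(2/\mu)$-Lipschitz. Finally, (22) is the optimality condition for maximizing $-\sum_a\big(\int_0^{y_a}t_a+\xi_ay_a\big)$ over the feasible flows. The optimal value $\phi(x)$ is convex and $f(x)\in\partial\phi(x)$. Since $f$ is continuous, $f=\nabla\phi$. ■

Thus (A1) and (A2) hold for every $\kappa$, and Theorems 3.1, 3.2 and 3.3(a) apply. When all $\rho_a=1$, boundedness follows from a Slater-type condition.

**Theorem 4.1:** *In the network model, let all $\rho_a=1$. Suppose that there are $x^\circ$ and $\sigma>0$ such that, for all large $r$,*

$$g(x^\circ+r\mathbf 1)+\sigma\mathbf 1\le f(x^\circ)\le h(x^\circ-r\mathbf 1)-\sigma\mathbf 1.\tag{24}$$

*Fix any $x^0$, any $\lambda>0$ and any $0<\alpha\le(2/\mu+\kappa+\lambda)^{-1}$. Then, for almost every $c\in[-\sigma,\sigma]$, algorithm (3) converges linearly to a locally exponentially stable solution of IQVIP$_c$. The estimates of Theorems 3.2 and 3.3(b) hold with $D=2nr$, for any $r>\max\{\|x^\circ\|,\|x^0-x^\circ\|\}$ satisfying (24).*

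**Proof:** By Lemma 4.1, the points $x^\circ\pm r\mathbf 1$ satisfy (6). For the box $Q$ between them, Remark 2.1 gives $[-\sigma,\sigma]\subset C_Q$. Apply Theorem 3.3(b) and then Theorem 3.2. ■

### 4.1. *Traffic assignment problems*

Consider a road network with fixed demands from any number of origins to one destination, such as a city centre. The destination is the root. It has no outgoing links and can be reached from every node. Tolls are charged on the links entering it. Travel times are nonnegative, continuous and nondecreasing, and those of the entering links satisfy (21).

A Wardrop equilibrium exists for every toll vector, since it is a minimizer of a continuous convex function over the compact set of path flows. It satisfies (22) with $\rho_a=1$ and with $-\pi_i$ equal to the least cost from $i$ to the destination. Hence, under (24), Theorem 4.1 applies, whatever the topology of the network and whether the flow bounds rise or fall with the tolls.

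With several destinations, (A2) can fail. In particular, we make no claim about the four-bridge example of [6].

### 4.2. *Network equilibrium control problems*

In the market model of [2,6], a quantity $y_{ij}\ge0$ is shipped from supply market $i$ to demand market $j$. Production is $s_i=\sum_jy_{ij}$ and consumption is $d_j=\sum_iy_{ij}$. Let $k_i$, $l_j$ and $t_{ij}$ be the supply prices, demand prices and transport costs, with existing taxes absorbed in $k_i$ and $l_j$. The authority adds taxes $u_i$ and $v_j$. We also allow an ad valorem tariff $\rho_{ij}-1\ge0$ on each route. The equilibrium condition is

$$\rho_{ij}\big(k_i(s_i)+u_i+t_{ij}(y_{ij})\big)\ge l_j(d_j)-v_j,\qquad\text{with equality if }y_{ij}>0.\tag{25}$$

Assume that all these functions are continuous, that $t_{ij}$ is nondecreasing, and that $k_i$ and $-l_j$ satisfy (21). To obtain an equilibrium, solve the corresponding variational inequality on a cube $0\le y_{ij}\le Y$. For large $Y$, inequality (25) is strict whenever $y_{ij}=Y$, so the upper bounds are inactive.

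Join the root to supply market $i$ by an arc with cost $k_i$, and join demand market $j$ to the root by an arc with cost $-l_j$. Give these arcs the factor 1. With node prices $k_i(s_i)+u_i$ and $l_j(d_j)-v_j$, condition (25) implies (22). Here $x=(u,-v)$ and $f=(-s,d)$.

Without tariffs, this includes the affine model tested in [6], once each upper quota is truncated at the lower one so that $\Phi(x)$ is nonempty. The identity $f(x+r\mathbf 1)=f(x)$ rules out strong monotonicity. Under (24), Theorem 4.1 nevertheless gives linear convergence of the unchanged algorithm for almost every small shift of the quotas.

With tariffs, even monotonicity can fail. Take one market of each kind, with $k(s)=s$, $l(d)=1-d$, $t=0$ and $\rho=2$. Near $x=0$, the shipment is $y=(1-2x_1+x_2)/3$ and $f=(-y,y)$. For $z=(2r,3r)$ with small $r\ne0$, we get

$$\langle f(z)-f(0),z\rangle=-r^2/3<0.$$

Theorems 3.1 and 3.2 still apply to such markets, with boundedness supplied, for instance, by (6).

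## 5. Conclusion

For inverse quasi-variational inequalities with box constraints and Lipschitz cooperative data, one random shift of the bounds can replace strong monotonicity and the smallness condition on $\kappa$. For almost every shift, the trajectory of the projection dynamical system from a given point converges exponentially if it is bounded. For most shifts, the convergence time is bounded explicitly, with an optimal leading factor. The projection algorithm shares the time bound when its stepsize is small. In the network models without tariffs, under a Slater-type condition, a fixed stepsize gives linear convergence for almost every small shift. These results do not cover a prescribed shift such as $c=0$. Constraint sets other than boxes and road networks with several destinations are left for future work.
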